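# Almost Sure Global Convergence of Stochastic Extrapolated Parallel Projections for Generic Nonconvex Feasibility Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study extrapolated parallel projections onto $p$ compact, possibly nonconvex, subsets of $\mathbb R^N$ with a common point. The blocks, weights, and relaxations are drawn from suitable fixed laws, and no noise is added to the iterates. Suppose that the blocks have size at least $\min\{p,N+1\}$ and that the infeasible critical points are nondegenerate, with simple Hessian spectrum. We prove that the iterates almost surely cluster at a solution, from every initial point and under every tie-breaking rule, if and only if no affine subspace without solutions is invariant under the projections. Under local regularity at the solutions, they then converge linearly. These conditions on the sets hold for generic consistent systems of polynomial constraints of even degree at least 4 with positive definite leading forms. The block size cannot be reduced when the relaxations are bounded by a constant less than 2. A similar criterion is obtained for the randomly relaxed Polyak method.**

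***Index Terms*—Extrapolation, global convergence, nonconvex feasibility, Polyak step, random relaxation.**

## I. Introduction

Many signal recovery problems ask for a point satisfying several constraints, not all of which are convex. Projection methods are widely used on them, although they may stall far from every solution. We consider the following formulation.

**Problem 1** *Let $p\geqslant2$ and let $C_1,\dots,C_p$ be compact subsets of $\mathbb R^N$ with a common point. The goal is to*
$$\text{find } x\in Z=\bigcap_{k=1}^pC_k.\tag{1}$$

For convex sets, extrapolated averages of projections go back to [6], [16]. Combettes and Madariaga [7], [8] made the blocks, the weights, and the relaxations random, and proved almost sure convergence to a solution. Without convexity, the available guarantees of reaching a solution by projections are local [9], [11], [13] or concern special pairs of sets [1], [2].

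We show that the randomization introduced in [8] can replace convexity. The extrapolation parameter blows up exactly where averaged projections stall, so an infeasible critical point can throw the iterates arbitrarily far, in directions steered by the earlier relaxations. We determine when these throws suffice to find a solution. Our contributions are the following:

- For nondegenerate problems and blocks of size at least $\min\{p,N+1\}$, the only obstruction to clustering at a solution is an invariant affine subspace that contains none. Such a subspace also defeats the classical projection methods.
- If there is no such subspace and the solutions are regular, the iterates converge linearly to a solution, almost surely and from every initial point.
- These conditions hold for generic consistent polynomial problems of even degree at least 4 with positive definite leading forms. The block size is optimal for relaxations bounded by a constant less than 2.
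- For a generic polynomial of this kind with known minimum value, the randomly relaxed Polyak method converges almost surely to a global minimizer from every noncritical initial point.

The constants in our rate depend on the problem, and no complexity bound is claimed. The results are stated in Section II and proved in Section III.

## II. Stochastic extrapolated parallel projections onto nonconvex sets

### A. Notation

We write $\langle\cdot\,|\,\cdot\rangle$ for the Euclidean scalar product, $\|\cdot\|$ for its norm, and $B_r$ for the closed ball of radius $r$ centered at $0$. Given a nonempty closed set $C$, $d_C$ is its distance function and $P_Cx$ is the set of points of $C$ nearest to $x$. The graph of $P_C$ is closed, and
$$(\forall c\in P_Cx)(\forall c'\in P_Cx')\quad\langle x-x'\,|\,c-c'\rangle\geqslant0.\tag{2}$$
Probability and expectation for an iteration started at $x$ are denoted by $\mathsf P_x$ and $\mathsf E_x$.

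For an integer $s\geqslant1$, the Hausdorff content $\mathcal H^s(A)$ is the infimum of $\sum_j(\operatorname{diam}A_j)^s$ over all countable covers $(A_j)$ of $A$. It is countably subadditive, and it is positive on nonempty open subsets of $\mathbb R^s$. Lipschitz maps send sets of zero content to sets of zero content.

### B. Traps and critical points

Fix strictly positive numbers $\omega_1,\dots,\omega_p$ with sum 1. They serve only in the analysis. Set
$$\Phi=\frac12\sum_{k=1}^p\omega_kd_{C_k}^2.\tag{3}$$
Let $c_k\in P_{C_k}x$ for every $k$ and set $g=x-\sum_k\omega_kc_k$. Jensen's inequality and the bounds $d_{C_k}(y)\leqslant\|y-c_k\|$ give
$$\|g\|^2\leqslant2\Phi(x)\quad\text{and}\quad(\forall y\in\mathbb R^N)\ \ \Phi(y)\leqslant\Phi(x)+\langle y-x\,|\,g\rangle+\tfrac12\|y-x\|^2.\tag{4}$$
In particular, $g=\nabla\Phi(x)$ if $\Phi$ is differentiable at $x$. We call $x$ *critical* if $g=0$ for some choice of the points $c_k$.

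**Definition 2** Consider Problem 1.

(i) A *trap* is a nonempty affine subspace $F$ such that $F\cap Z=\varnothing$ and $F\cap P_{C_k}x\neq\varnothing$ for every $x\in F$ and every $k$.

(ii) The problem is *nondegenerate* if, for every critical point $\bar x\notin Z$, $\Phi$ is of class $C^2$ near $\bar x$ and $\nabla^2\Phi(\bar x)$ has $N$ distinct nonzero eigenvalues.

(iii) The problem is *regular* if there exists $\nu\geqslant1$ with the following property. For every $\eta>0$ and every $x$ sufficiently close to $Z$, we have $d_Z(x)\leqslant\nu\max_kd_{C_k}(x)$ and
$$(\forall k)(\forall c\in P_{C_k}x)(\forall z\in P_Zx)\quad\langle x-c\,|\,z-c\rangle\leqslant\eta\,d_{C_k}(x)\,d_Z(x).\tag{5}$$

Condition (iii) combines local linear regularity with a form of the super-regularity of [13]. It involves only an arbitrarily small neighborhood of $Z$.

Consider any method whose iterates are affine combinations of previously computed points and their projections, such as alternating projections, averaged projections, or the Douglas–Rachford method. If it starts in a trap and ties are broken in favor of that trap, it never leaves.

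### C. Algorithm and convergence

The following iteration is that of [8, Algorithm 2], with exact projections and weights that are not bounded away from 0.

**Algorithm 3** For every $k$, let $\operatorname{proj}_k$ be a Borel selection of $P_{C_k}$. Let $x_0\in\mathbb R^N$, let $M\geqslant1$ be an integer, and let $\lambda$ be a square-integrable $]0,+\infty[$-valued random variable such that
$$\mu=\mathsf E\big(\lambda(2-\lambda)\big)>0\quad\text{and}\quad(\exists\,\varepsilon\in\,]0,1/2])\ \ [0,\varepsilon]\subset\operatorname{supp}(\text{law of }\lambda).\tag{6}$$
With all draws mutually independent, iterate
$$\begin{array}{l}
\text{for }n=0,1,\dots\\
\left\lfloor\begin{array}{l}
\text{for }i=1,\dots,M\\
\left\lfloor\begin{array}{l}k_{i,n}\sim\text{uniform}(\{1,\dots,p\})\\ c_{i,n}=\operatorname{proj}_{k_{i,n}}x_n\end{array}\right.\\
(\beta_{i,n})_{1\leqslant i\leqslant M}\sim\text{uniform on the unit simplex}\\
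\bar c_n=\sum_{i=1}^M\beta_{i,n}c_{i,n}\\
L_n=\begin{cases}\dfrac{\sum_{i=1}^M\beta_{i,n}\|c_{i,n}-x_n\|^2}{\|\bar c_n-x_n\|^2},&\text{if }\bar c_n\neq x_n;\\1,&\text{otherwise}\end{cases}\\
a_n=x_n+L_n(\bar c_n-x_n)\\
\lambda_n\text{ is a copy of }\lambda\\
x_{n+1}=x_n+\lambda_n(a_n-x_n).
\end{array}\right.
\end{array}$$

The first condition in (6) is that of [8]. Both hold if $\lambda\sim\text{uniform}(]0,\rho[)$ with $0<\rho<3$, which includes standard relaxations as well as super relaxations. Here is our main result.

**Theorem 4** *Suppose that Problem 1 is nondegenerate and that $M\geqslant\min\{p,N+1\}$. Then the following are equivalent:*

(i) *There is no trap.*

(ii) *For every choice of the selections and every $x_0\in\mathbb R^N$, the sequence generated by Algorithm 3 has a cluster point in $Z$ almost surely.*

With regularity at the solutions, the whole sequence converges.

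**Theorem 5** *Suppose that Problem 1 is nondegenerate, is regular, and has no trap, and that $M\geqslant\min\{p,N+1\}$. Then there exist $\vartheta\in\,]0,1/2[$, $\chi\in\,]0,1[$, and $\kappa>0$ such that, for every $x_0\in\mathbb R^N$, the sequence generated by Algorithm 3 converges almost surely to a $Z$-valued random variable $x_\infty$, and*
$$(\forall n\in\mathbb N)\quad\mathsf E\|x_n-x_\infty\|^\vartheta\leqslant\kappa\chi^nd_Z^\vartheta(x_0).\tag{7}$$
*In particular, $\limsup\|x_n-x_\infty\|^{1/n}\leqslant\chi^{1/\vartheta}$ almost surely.*

The next result shows that these hypotheses are typical and that the block size is sharp.

**Theorem 6** *Let $\ell\geqslant4$ be even. Let $\mathcal P$ be the open set of tuples $(f_1,\dots,f_p)$ of real polynomials on $\mathbb R^N$ of degree $\ell$ with positive definite leading forms. For each $k$, fix one of the definitions $C_k=\{f_k\leqslant0\}$ or $C_k=\{f_k=0\}$.*

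(i) *Outside a nowhere dense Lebesgue null subset of $\mathcal P$, every tuple for which $Z\neq\varnothing$ defines a nondegenerate regular problem without traps. Hence Theorem 5 applies if $M\geqslant\min\{p,N+1\}$.*

(ii) *Suppose that all the constraints are inequalities, that $M<\min\{p,N+1\}$, and that $\lambda\leqslant\bar\lambda$ for some constant $\bar\lambda<2$. Then, for a nonempty open set of tuples, $Z\neq\varnothing$ and there is a closed ball disjoint from $Z$ which Algorithm 3 never leaves.*

### D. Gradient projections

Let $f\colon\mathbb R^N\to\mathbb R$ be differentiable. The randomly relaxed gradient projection method for the inequality $f(x)\leqslant0$ is
$$x_{n+1}=\begin{cases}x_n-\lambda_n\dfrac{f(x_n)}{\|\nabla f(x_n)\|^2}\nabla f(x_n),&\text{if }f(x_n)>0\text{ and }\nabla f(x_n)\neq0;\\x_n,&\text{otherwise.}\end{cases}\tag{8}$$
Here the $\lambda_n$ are independent and uniform on $]0,\rho[$, where $0<\rho<3$. For $f=h-\min h$, this is Polyak's method [17] for minimizing $h$.

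**Theorem 7** *Let $f$ be of class $C^2$ with $Z=\{f\leqslant0\}\neq\varnothing$. Suppose that, for some $R>0$, $\langle x\,|\,\nabla f(x)\rangle\geqslant f(x)>0$ whenever $\|x\|\geqslant R$. Suppose also that $\nabla^2f$ has $N$ distinct nonzero eigenvalues at every critical point of $f$ outside $Z$. Then the following are equivalent:*

(i) *Every affine subspace of positive dimension to which $\nabla f$ is everywhere tangent meets $Z$.*

(ii) *Whenever $\nabla f(x_0)\neq0$, the sequence (8) has a cluster point in $Z$ almost surely.*

*If these hold and $f$ is convex near each point of $Z$, then the sequence in* (ii) *converges almost surely to a point in $Z$.*

**Corollary 8** *Consider the polynomials $h$ of a given even degree $\ell\geqslant4$ with positive definite leading form. For all $h$ outside a nowhere dense Lebesgue null set, iteration (8) with $f=h-\min h$ converges almost surely to a global minimizer of $h$ from every noncritical initial point.*

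### E. Literature comparison

We are not aware of an earlier global convergence theorem for a pure projection method on a generic class of nonconvex feasibility problems. The closest works are the following.

- Stochastic extrapolated projection methods are analyzed in [7], [8], [15] for convex sets. Those proofs rest on Fejér-type inequalities, which are available here only near $Z$ and far from all the sets.
- Convergence to a solution for nonconvex sets is established in [9], [11], [13] for suitably close initial points. Global results for the Douglas–Rachford method cover a sphere and a line [2], and certain pairs in which one set is a half-space [1].
- Annealing methods reach global minimizers by adding noise to the iterates [10]. See also [12] for the almost sure global convergence of a randomized Newton method. In (8), each step is confined to a segment determined by the current point, so the ability to explore the space has to be proved.
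- Sumi [19] showed that Newton's method with suitable random complex relaxations almost surely finds a root of a complex polynomial in one variable, from all but finitely many initial points. The principle that random relaxation can make a local method global appears there. His proofs use holomorphic dynamics, whereas Theorem 7 concerns real functions of any number of variables and real relaxations.

Combining reachability with drift inequalities is a standard technique for Markov chains [14]. The new ingredient is Lemma 9, which forces sets invariant under extrapolated steps to contain affine subspaces of large dimension.

## III. Proofs

### A. A rigidity lemma

**Lemma 9** *Let $\Phi\colon\mathbb R^N\to\mathbb R$ be continuous and coercive, and let $S\subset\mathbb R^N$ be nonempty and closed. Suppose that every $\bar x\in S$ has a neighborhood $W$ for which one of the following holds:*

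(A) *There is a map $\psi\colon S\cap W\to S\cap\{\Phi<\Phi(\bar x)\}$ such that $\|\psi(x)-\psi(y)\|\geqslant\|x-y\|/2$ for all $x$ and $y$ in $S\cap W$.*

(B) *$\Phi$ is of class $C^2$ on $W$, $\nabla\Phi(\bar x)=0$, $\nabla^2\Phi(\bar x)$ has $N$ distinct nonzero eigenvalues, and there exists $\gamma>0$ such that*
$$(\forall x\in S\cap W)(\forall t\geqslant0)\quad t\|\nabla\Phi(x)\|^2\leqslant\gamma\ \Rightarrow\ x-t\nabla\Phi(x)\in S.\tag{9}$$

*Let $m$ be the largest dimension of an affine subspace contained in $S$. Then $\mathcal H^{m+1}(S)=0$.*

*Proof.* Write $\mathcal H=\mathcal H^{m+1}$ and suppose that $\mathcal H(S)>0$. Let $S^*$ be the set of points of $S$ all of whose neighborhoods meet $S$ in a set of positive content. Then $S^*$ is closed. By the Lindelöf property, $\mathcal H(S\smallsetminus S^*)=0$, so $S^*\neq\varnothing$. Let $\bar x$ minimize $\Phi$ over $S^*$.

If (A) held at $\bar x$, then $\psi(S\cap W)\subset S\smallsetminus S^*$. The set $S\cap W$ would be a Lipschitz image of a set of zero content, contradicting $\bar x\in S^*$. Thus (B) holds. Choose orthonormal coordinates in which $\bar x=0$ and $H=\nabla^2\Phi(0)=\operatorname{diag}(h_1,\dots,h_N)$. For $I\subset\{1,\dots,N\}$, let $V_I$ be the subspace of vectors supported in $I$.

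*Step 1: The tangent cone.* Let $t\geqslant0$ be such that $\mathrm{Id}-tH$ is invertible. Then $\phi_t=\mathrm{Id}-t\nabla\Phi$ is a $C^1$ diffeomorphism near its fixed point 0. By (9), it maps the points of $S$ near 0 into $S$. Being locally bi-Lipschitz, it also maps the points of $S^*$ near 0 into $S^*$.

Let $T$ be the closed cone of all limits of $y_n/\tau_n$, where $y_n\in S^*$ and $\tau_n\downarrow0$. We obtain $(\mathrm{Id}-tH)T\subset T$ for the above values of $t$, hence for every $t\geqslant0$ by closedness.

Let $v\in T$ and let $I$ be its support. The minimality of $\bar x$ gives $\langle w\,|\,Hw\rangle\geqslant0$ for every $w\in T$. Applying this to $w=(\mathrm{Id}-tH)^nv$, with $t>0$ small and $n\to+\infty$, shows that $h_i>0$ for every $i\in I$.

Now let $(w_i)_{i\in I}$ be arbitrary reals. For small $\eta>0$, the vector
$$\frac1\eta\prod_{i\in I}\Big(\mathrm{Id}-\frac{1-\eta w_i}{h_i}H\Big)v$$
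belongs to $T\cap V_I$. As $\eta\downarrow0$, its $i$th coordinate tends to $w_iv_i\prod_{j\in I\smallsetminus\{i\}}(1-h_i/h_j)$. Since the eigenvalues are distinct, $V_I\subset T$.

*Step 2: Long steps.* Let $w\in V_I$ and write $w=\lim y_n/\tau_n$ as above. Then $\nabla\Phi(y_n)/\tau_n\to Hw$, so $\|\nabla\Phi(y_n)\|^2/\tau_n\to0$. We may therefore use (9) with $t=1/\tau_n$ for large $n$, which gives $-Hw\in S$ in the limit. Thus $V_I=-HV_I\subset S$, and so $|I|\leqslant m$. We have shown that
$$T\subset\bigcup_{I\in\mathcal I}V_I,\quad\text{where}\quad\mathcal I=\big\{I\ \big|\ |I|\leqslant m\text{ and }h_i>0\text{ for every }i\in I\big\}.\tag{10}$$

*Step 3: Covering.* Let $\eta\in\,]0,1[$. For $I\in\mathcal I$, let $\phi_I$ be the composition, in any order, of the maps $\phi_{(1-\eta)/h_i}$ with $i\in I$. Its derivative at 0 is a diagonal matrix $Q_I$ with entries $q_j=\prod_{i\in I}(1-(1-\eta)h_j/h_i)$. There exists $b\geqslant1$, depending only on $H$, such that, for all small $\eta$,
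$$\eta/b\leqslant|q_j|\leqslant b\eta\quad(j\in I)\qquad\text{and}\qquad1/b\leqslant|q_j|\leqslant b\quad(j\notin I).\tag{11}$$
Fix such an $\eta$, small enough that
$$3b\eta\leqslant1\quad\text{and}\quad2^{N+m}\big(6b^2\sqrt N\big)^{m+1}\eta\leqslant1/2.\tag{12}$$
Then choose $r_0>0$ so that, for every $I\in\mathcal I$:

- $\phi_I(S^*\cap B_{r_0})\subset S^*$;
- $\phi_I-Q_I$ is Lipschitz on $B_{r_0}$ with constant $\eta/(2b)$;
- $d_T(y)\leqslant\eta\|y\|$ for every $y\in S^*\cap B_{r_0}$.

The last requirement can be met by the definition of $T$ and the compactness of the unit sphere.

Let $0<r\leqslant r_0$. By (10), the sets $A_I=\{y\in S^*\cap B_r\mid d_{V_I}(y)\leqslant\eta r\}$, for $I\in\mathcal I$, cover $S^*\cap B_r$. By (11), $\phi_I(A_I)\subset S^*\cap B_{3b\eta r}$.

Suppose that $y$ and $y'$ in $A_I$ satisfy $\|\phi_I(y)-\phi_I(y')\|\leqslant\delta$. Then
$$\frac\eta b\|y-y'\|\leqslant\|Q_I(y-y')\|\leqslant\delta+\frac\eta{2b}\|y-y'\|,$$
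whence $\|Q_I(y-y')\|\leqslant2\delta$. By (11), the preimage in $A_I$ of a set of diameter $\delta$ therefore lies in a box with $|I|$ sides of length $2b\delta/\eta$ and all other sides of length $2b\delta$. This box is covered by at most $(2/\eta)^m$ cubes of diameter $2b\sqrt N\delta$. Summing over covers and over $I\in\mathcal I$, we get
$$\mathcal H(S^*\cap B_r)\leqslant2^N(2/\eta)^m\big(2b\sqrt N\big)^{m+1}\mathcal H(S^*\cap B_{3b\eta r}).$$

Set $\Theta(r)=\mathcal H(S^*\cap B_r)/r^{m+1}$, which is at most $2^{m+1}$. By (12), $\Theta(r)\leqslant\Theta(3b\eta r)/2$ on $]0,r_0]$. Iterating gives $\Theta(r_0)=0$. Hence $\mathcal H(S\cap B_{r_0})=0$, which contradicts $0\in S^*$. ∎

### B. Reaching the solution set

**Lemma 10** *Suppose that Problem 1 is nondegenerate and has no trap, and that $M\geqslant\min\{p,N+1\}$. Let $\delta>0$ and set*
$$u_n(x)=\mathsf P_x\Big(\min_{0\leqslant j\leqslant n}d_Z(x_j)<\delta\Big).$$
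*Then, for every compact set $K$, there exists $n_0\geqslant1$ such that $\inf_Ku_{n_0}>0$.*

*Proof.* We have $u_{n+1}\geqslant u_n$ and $u_{n+1}(x)\geqslant\mathsf E_xu_n(x_1)$. Let $S$ be the set of points $x$ such that $\inf_Wu_n=0$ for every $n$ and every neighborhood $W$ of $x$. It is closed and disjoint from $Z$. By compactness, it suffices to show that $S=\varnothing$. Suppose the contrary.

*Step 1: Invariance.* Let $x\in S$. Choose $y_n\to x$ with $u_{n+1}(y_n)\to0$. Along a subsequence, $\operatorname{proj}_ky_n$ converges for every $k$ to a point $c_k(x)\in P_{C_k}x$.

Let $(\beta_k)_{1\leqslant k\leqslant p}$ be a probability vector with at most $M$ nonzero entries such that $r=x-\sum_k\beta_kc_k(x)\neq0$. We claim that
$$(\forall t\in[0,\varepsilon])\quad x-t\,\frac{\sum_k\beta_kd_{C_k}^2(x)}{\|r\|^2}\,r\in S.\tag{13}$$
Otherwise, one of these points has an open neighborhood $W$ with $\inf_Wu_l>0$ for some $l$. The update is continuous in the current point, the projections, the weights, and the relaxation wherever its denominator is nonzero. Every block has positive probability, the weights have full support, and $t$ is in the support of the law of $\lambda$. Hence $\mathsf P_{y_n}(x_1\in W)$ is eventually bounded away from 0 along the subsequence. This contradicts $u_{n+1}(y_n)\to0$.

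Taking a single nonzero weight in (13) yields
$$(\forall k)(\forall t\in[0,\varepsilon])\quad(1-t)x+tc_k(x)\in S.\tag{14}$$

Next, set $g(x)=x-\sum_k\omega_kc_k(x)$. The probability vectors $\beta$ with $\sum_k\beta_kc_k(x)=\sum_k\omega_kc_k(x)$ form a polytope defined by nonnegativity and $N+1$ equations. Its vertices have at most $\min\{p,N+1\}\leqslant M$ nonzero entries. Since the polytope contains $\omega$, some vertex satisfies $\sum_k\beta_kd_{C_k}^2(x)\geqslant2\Phi(x)$. Thus (13) gives
$$(\forall t\geqslant0)\quad t\|g(x)\|^2\leqslant2\varepsilon\Phi(x)\ \Rightarrow\ x-tg(x)\in S.\tag{15}$$

*Step 2: Lemma 9 applies.* Let $\bar x\in S$, so that $\Phi(\bar x)>0$. If $\bar x$ is critical, then $g=\nabla\Phi$ on $S$ near $\bar x$, and (B) follows from nondegeneracy and (15).

If $\bar x$ is not critical, the closedness of the graphs of the projectors shows that $\|g\|$ is bounded away from 0 on $S$ near $\bar x$. Set $\psi=\mathrm{Id}-\varepsilon g$. By (4) and (15), $\psi(S)\subset S$ and $\Phi(\psi(x))\leqslant\Phi(x)-\varepsilon\|g(x)\|^2/2$. The right-hand side is less than $\Phi(\bar x)$ for $x$ near $\bar x$. By (2), $\langle\psi(x)-\psi(y)\,|\,x-y\rangle\geqslant(1-\varepsilon)\|x-y\|^2$. Hence (A) holds.

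Consequently, $S$ contains an affine subspace $F$ of some dimension $m$, and $\mathcal H^{m+1}(S)=0$.

*Step 3: Contradiction.* The subspace $F$ misses $Z$ and is not a trap. So there exist $k$ and $\bar x\in F$ with $F\cap P_{C_k}\bar x=\varnothing$. On a bounded relatively open neighborhood $O$ of $\bar x$ in $F$, the numbers $d_F(c_k(x))$ are then bounded away from 0.

For $(x,t)\in O\times[\varepsilon/2,\varepsilon]$, set $c=c_k(x)$ and $y=(1-t)x+tc$. By (14), $y\in S$. Let $(x',t',c',y')$ be another such tuple. The affine function $\|\cdot-c'\|^2-\|\cdot-c\|^2$ is nonnegative at $x$ and equals $\|c-c'\|^2$ at $c$. Its value at $y$ is thus at least $t\|c-c'\|^2$. Likewise, its value at $y'$ is at most $-t'\|c-c'\|^2$. Subtracting, we get
$$2\langle y-y'\,|\,c-c'\rangle\geqslant\varepsilon\|c-c'\|^2.$$
Hence $c$ is a Lipschitz function of $y$. So are $t=d_F(y)/d_F(c)$ and $x=(y-tc)/(1-t)$. Thus $O\times[\varepsilon/2,\varepsilon]$ is a Lipschitz image of a subset of $S$, which contradicts $\mathcal H^{m+1}(S)=0$. ∎

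### C. Proofs of Theorems 4 and 5

Set $V=d_Z^{1/2}$. Consider one iteration from a point $x$, drop the iteration index, and write
$$r_i=x-c_i,\qquad r=\sum_{i=1}^M\beta_ir_i,\qquad s=\Big(\sum_{i=1}^M\beta_i\|r_i\|^2\Big)^{1/2},\qquad v=Lr.$$
Then $x_1=x-\lambda v$ and $s\leqslant d_Z(x)$. If $r\neq0$, then $\|v\|=s^2/\|r\|\geqslant s$.

*Drift far from the sets.* Let $R>0$ be such that all the points $c_i$ lie in $B_R$. Then $s^2-\|r\|^2=\sum_i\beta_i\|c_i-\bar c\|^2\leqslant R^2$. Since $\|a-\bar c\|=(s^2-\|r\|^2)/\|r\|$ when $r\neq0$,
$$\|x\|\geqslant2R\quad\Rightarrow\quad\|a\|\leqslant2R.\tag{16}$$
Take $R$ so that $B_R$ contains every $C_k$. For $\|x\|\geqslant2R$, we get $d_Z(x_1)\leqslant|1-\lambda|d_Z(x)+3R\lambda$. Moreover, $\mathsf E|1-\lambda|^{1/2}\leqslant(1-\mu)^{1/4}<1$. So there exist $R_0>0$ and $\chi_0\in\,]0,1[$ such that
$$\mathsf E_xV(x_1)\leqslant\chi_0V(x)\tag{17}$$
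whenever $d_Z(x)>R_0$.

*Proof of Theorem 4.* (i)⇒(ii): By (17), the iterates enter the compact set $\{d_Z\leqslant R_0\}$ almost surely from every initial point, hence infinitely often. Lemma 10 and the strong Markov property then give $\inf_nd_Z(x_n)=0$ almost surely. Since $Z$ is compact and its points are fixed by the algorithm, (ii) follows.

(ii)⇒(i): Suppose that $F$ is a trap. On $F$, let $\operatorname{proj}_k$ be a Borel selection of $P_{C_k\cap F}$, which is also a selection of $P_{C_k}$ there. If $x_0\in F$, the iterates remain in the closed set $F$, which misses $Z$. ∎

*Proof of Theorem 5. Step 1: A moment bound.* Fix the indices and set $b=\max_i\|r_i\|$. If $b=0$, then $v=0$. Otherwise, say that $b=\|r_1\|$. Write $\beta_i=\xi_i/\Sigma$, where the $\xi_i$ are independent standard exponential variables. Their sum $\Sigma$ is independent of $(\beta_i)$, and $\mathsf E\Sigma^{-1/2}\geqslant M^{-1/2}$.

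Projecting onto $\mathbb Rr_1$ gives $\Sigma\|r\|\geqslant b|\xi_1-\zeta|$, where $\zeta$ is independent of $\xi_1$. Since the density of $\xi_1$ is at most 1,
$$\mathsf E|\xi_1-\zeta|^{-1/2}\leqslant\int_{-1/2}^{1/2}|t|^{-1/2}dt\leqslant3.$$
Therefore $\mathsf E\big((b/\|r\|)^{1/2}\big)\leqslant3\sqrt M$. As $\|v\|\leqslant sb/\|r\|$, averaging over the indices yields
$$(\forall\tau\geqslant0)\quad\mathsf E_x\big(\|v\|^{1/2}1_{[s\leqslant\tau]}\big)\leqslant3\sqrt{M\tau}.\tag{18}$$
Set $\gamma=3\sqrt M\,\mathsf E(\lambda^{1/2})$. Taking $\tau=d_Z(x)$, we obtain, for every $x$,
$$\mathsf E_x\|x_1-x\|^{1/2}\leqslant\gamma V(x)\quad\text{and}\quad\mathsf E_xV(x_1)\leqslant(1+\gamma)V(x).\tag{19}$$

*Step 2: Drift near $Z$.* Let $\eta\in\,]0,1/\nu[$ satisfy $4\eta\mathsf E\lambda\leqslant\mu$. Let $x\notin Z$ be so close to $Z$ that Definition 2(iii) holds with $\eta^2$ in place of $\eta$. Take $z\in P_Zx$ and set $e=x-z$. By (5),
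$$\langle r_i\,|\,e\rangle\geqslant\|r_i\|^2-\eta^2\|e\|\,\|r_i\|,\quad\text{hence}\quad\langle r\,|\,e\rangle\geqslant s^2-\eta^2\|e\|s.$$
On the event $G=[s>\eta\|e\|]$, this gives $r\neq0$ and $\langle v\,|\,e\rangle\geqslant(1-\eta)\|v\|^2$.

With probability at least $p^{-M}$, all the indices designate a set farthest from $x$. In that case $s\geqslant\|e\|/\nu$ and $G$ occurs. Therefore
$$\mathsf E_x\|e-\lambda v1_G\|^2\leqslant\|e\|^2-(\mu-2\eta\mathsf E\lambda)\,\mathsf E_x\big(\|v\|^21_G\big)\leqslant\Big(1-\frac\mu{2\nu^2p^M}\Big)\|e\|^2.$$
Using Jensen's inequality, and (18) on the complement of $G$, we get
$$\mathsf E_xV(x_1)\leqslant\Big(\Big(1-\frac\mu{2\nu^2p^M}\Big)^{1/4}+\gamma\sqrt\eta\Big)V(x).$$
For small $\eta$, the factor is less than 1. After increasing $\chi_0<1$ if necessary, we conclude that (17) holds outside a compact set $K=\{\delta\leqslant d_Z\leqslant R_0\}$ with $\delta>0$.

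*Step 3: Visits to $K$.* The process $V(x_n)$, stopped on entering $K$, is a nonnegative supermartingale, and $V\geqslant\sqrt\delta$ on $K$. From a point with $d_Z<\delta/4$, the probability of ever entering $K$ is thus at most $1/2$.

By Lemma 10, there exist $n_0\geqslant1$ and $\alpha>0$ such that, from every point of $K$, with probability at least $\alpha$ no visit to $K$ occurs at a time $n\geqslant n_0$. Let $J$ be the total number of visits to $K$. The strong Markov property gives
$$(\forall x\in\mathbb R^N)(\forall j\in\mathbb N)\quad\mathsf P_x(J>jn_0)\leqslant(1-\alpha)^j.\tag{20}$$

*Step 4: Conclusion.* Let $J_n$ be the number of visits to $K$ strictly before time $n$, and set $\Gamma=(1+\gamma)/\chi_0$. By (17) and (19), $\chi_0^{-n}\Gamma^{-J_n}V(x_n)$ is a supermartingale. For $\theta\in\,]0,1[$, Hölder's inequality gives
$$\mathsf EV^\theta(x_n)\leqslant\chi_0^{\theta n}V^\theta(x_0)\big(\mathsf E\,\Gamma^{\theta J/(1-\theta)}\big)^{1-\theta}.$$
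By (20), the last factor is bounded uniformly in $x_0$ if $\theta$ is small. Fix such a $\theta$, and set $\vartheta=\theta/2$ and $\chi=\chi_0^\theta$.

By (19) and Jensen's inequality, $\mathsf E\|x_{n+1}-x_n\|^\vartheta\leqslant\gamma^\theta\mathsf EV^\theta(x_n)$. Since $\|\cdot\|^\vartheta$ is subadditive, summing these bounds shows that $(x_n)$ is almost surely a Cauchy sequence and that its limit satisfies (7). The limit lies in $Z$ by Theorem 4. The last assertion follows from Markov's inequality and the Borel–Cantelli lemma. ∎

### D. Proof of Theorem 6

(i): Take $\omega_k=1/p$. Call a property of a tuple *exceptional* if it holds only within a semialgebraic set of positive codimension. Such a set is nowhere dense and Lebesgue null.

We use the dimension theory of semialgebraic sets [3] in the following form. Suppose that a semialgebraic property asserts the existence of a parameter in a set of dimension $l$. If, for each value of the parameter, it confines the tuple to a set of codimension greater than $l$, then it is exceptional.

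Since $\ell\geqslant4$, the value, gradient, and Hessian of $f_k$ at one point can be prescribed independently. So can its values and gradients at two distinct points. We discard finitely many exceptional properties below.

*Step 1: Regularity.* Suppose that $j$ of the polynomials vanish at a point and have linearly dependent gradients there. This involves $N$ parameters. The codimension is $j+(N-j+1)$ if $j\leqslant N$, and at least $j$ otherwise. The property is therefore exceptional.

Thus each $\{f_k=0\}$ is a compact smooth hypersurface, and the active gradients are linearly independent at every point of $Z$. Under this independence, $d_Z$ is locally bounded by a multiple of the largest constraint violation [18], hence by a multiple of $\max_kd_{C_k}$. Compactness makes the constant uniform near $Z$.

In (5), $x-c$ is zero or normal to $C_k$ at $c$. Taylor's formula bounds the left-hand side by a constant multiple of $\|x-c\|\,\|z-c\|^2$, and $\|z-c\|\leqslant2d_Z(x)$. So the problem is regular.

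*Step 2: Critical configurations.* Let $\bar x\notin Z$ be critical, with associated points $c_k$. Set $r_k=\bar x-c_k$ and $I=\{k\mid r_k\neq0\}$. Then $\bar x$ is the mean of $(c_k)_{k\in I}$, so $|I|\geqslant2$. Relabel so that $\{1,2\}\subset I$. We have
$$(\forall k\in I)\quad f_k(c_k)=0\quad\text{and}\quad\nabla f_k(c_k)\in\mathbb Rr_k.\tag{21}$$
These are $N|I|$ independent linear conditions for the $N|I|$ parameters $(c_k)_{k\in I}$. Any further requirement that adds more conditions than parameters is thus exceptional. We may therefore exclude the following:

(a) $f_k(\bar x)=0$ for some $k\notin I$. This adds one condition.

(b) For some $k\in I$, a point $c\neq c_k$ satisfies $\|\bar x-c\|=\|r_k\|$, $f_k(c)=0$, and $\nabla f_k(c)\in\mathbb R(\bar x-c)$. This adds $N-1$ parameters and $N$ conditions.

(c) $N\geqslant2$ and a point $c\neq c_1$ of the line $\bar x+\mathbb Rr_1$ satisfies $f_1(c)=0$ and $\nabla f_1(c)\in\mathbb Rr_1$. This adds one parameter and $N$ conditions.

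For $k\in I$, write $r_k=\tau_k\nabla f_k(c_k)$, and let $A_k$ be the compression of $\mathrm{Id}+\tau_k\nabla^2f_k(c_k)$ to $r_k^\perp$. Once the values and gradients in (21) are fixed, the $A_k$ are arbitrary symmetric operators. We may thus assume any semialgebraic property that holds for almost every $(A_k)_{k\in I}$.

In particular, we assume that each $A_k$ is invertible. Let $D_k$ be $A_k^{-1}$, extended by $D_kr_k=0$. Inversion preserves null sets, so we may also assume the following two properties. They hold for almost every tuple of symmetric matrices with $D_kr_k=0$.

(d) $D_1$ has distinct eigenvalues, and $|I|\,\mathrm{Id}-\sum_{k\in I}D_k$ has distinct nonzero eigenvalues.

(e) If $(e_i)$ is an orthonormal eigenbasis of $D_1$ with $e_1\in\mathbb Rr_1$, then $\langle e_i\,|\,D_2e_j\rangle\neq0$ for $2\leqslant i<j\leqslant N$.

Indeed, (d) expresses the nonvanishing of a polynomial, and it holds for a suitable $D_1$ when the other $D_k$ are zero. Property (e) is vacuous if $N\leqslant2$. If $N\geqslant3$, then for almost every $D_1$ none of $e_2,\dots,e_N$ is parallel to $r_2$. Each $\langle e_i\,|\,D_2e_j\rangle$ is then a nonzero linear form in $D_2$.

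*Step 3: Nondegeneracy.* For $k\notin I$, the exclusion of (a) gives $\bar x\in\operatorname{int}C_k$, so $d_{C_k}$ vanishes near $\bar x$.

For $k\in I$, the exclusion of (b) gives $P_{C_k}\bar x=\{c_k\}$. If $x$ is near $\bar x$, every $c\in P_{C_k}x$ therefore solves
$$x=c+\tau\nabla f_k(c),\qquad f_k(c)=0,$$
with $(c,\tau)$ near $(c_k,\tau_k)$. Since $A_k$ is invertible, the implicit function theorem shows that $P_{C_k}$ is single-valued and smooth near $\bar x$, with derivative $D_k$ at $\bar x$.

Hence $\Phi$ is smooth near $\bar x$ and $p\nabla^2\Phi(\bar x)=|I|\,\mathrm{Id}-\sum_{k\in I}D_k$. Nondegeneracy follows from (d).

*Step 4: Absence of traps.* Suppose that $F$ is a trap, and let $\bar x$ minimize $\Phi$ over $F$. Choosing $c_k\in F\cap P_{C_k}\bar x$ and $y=\bar x-g\in F$ in (4) shows that $\bar x$ is critical. In the notation above, the subspace $F-\bar x$ contains $r_1$ and is invariant under $D_1$ and $D_2$.

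By (d), it is spanned by some of the vectors $e_i$, including $e_1$. By (e), if it contains another one, it contains all of them. Since $F$ misses $Z$, it follows that $N\geqslant2$ and $F=\bar x+\mathbb Rr_1$.

Choose points in $F\cap P_{C_1}(\bar x+tr_1)$ and let $t\to\pm\infty$. They cluster at points $c^\pm\in F$ which maximize $\pm\langle\cdot\,|\,r_1\rangle$ over $C_1$. Hence $f_1(c^\pm)=0$ and $\nabla f_1(c^\pm)\in\mathbb Rr_1$. Moreover, $c^+\neq c^-$, since a nonempty compact smooth hypersurface does not lie in a hyperplane. One of these points differs from $c_1$, which is the excluded case (c).

(ii): Here $M\leqslant N$ and $M+1\leqslant p$. Let $v_1,\dots,v_{M+1}$ be the vertices of a regular simplex, and set $v_k=v_1$ for $k>M+1$. Choose $\varrho$ strictly between the circumradius of a facet and that of the simplex. Any $M$ of the balls $v_k+B_\varrho$ have a common interior point, whereas the whole family has empty intersection. Translate and scale so that they lie in the open unit ball.

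Set $R=8/(2-\bar\lambda)$, take $z$ with $\|z\|>2R+3$, and define
$$f_k(x)=\big(\|x-v_k\|^2-\varrho^2\big)\big(\|x-z\|^2-1\big)\big(1+\|x\|^2\big)^{(\ell-4)/2}.$$
The zero set of $f_k$ consists of two spheres on which $\nabla f_k\neq0$. For every sufficiently close tuple, $C_k$ is therefore the union of a convex body $C_k'\subset B_1$ and a convex body in $z+B_2$ containing $z$. The bodies $C_k'$ retain the intersection properties of the balls. Thus $z\in Z\subset z+B_2$, and $P_{C_k}=P_{C_k'}$ on $B_R$.

Consider an iteration from $x\in B_R$, in the notation of Section III-C. If $\|x\|\geqslant2$, then (16), applied to the unit ball, gives $\|a\|\leqslant2$. If $\|x\|\leqslant2$, let $w\in B_1$ be a common point of the activated bodies $C_k'$. Convexity gives $\langle r\,|\,x-w\rangle\geqslant s^2$, whence $\|a-w\|\leqslant\|x-w\|\leqslant3$. In both cases $\|a\|\leqslant4$, so
$$\|x_1\|\leqslant|1-\lambda|R+4\lambda\leqslant R.$$
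The ball $B_R$ is thus invariant, and it is disjoint from $Z$. ∎

### E. Proofs of Theorem 7 and Corollary 8

*Proof of Theorem 7.* The growth condition gives $f(tx)\geqslant tf(x)$ for $\|x\|=R$ and $t\geqslant1$. Thus $f$ is coercive, and its critical points lie in $B_R$. Set $\mu=\mathsf E(\lambda_0(2-\lambda_0))>0$.

(ii)⇒(i): An affine subspace as in (i) contains a noncritical point. The sequence started there remains in the subspace, which must therefore meet $Z$.

(i)⇒(ii): Fix $\delta>0$ and set $U=\{f<\delta\}$. It suffices to show that the iterates enter $U$ almost surely. Let $u(x)$ be the probability that they do so from $x$.

The set $X$ of critical points outside $U$ is compact and discrete, hence finite. From a point outside $U\cup X$, the next iterate is uniform on a segment of positive length. A sequence started outside $X$ thus almost surely avoids $X$ until it enters $U$, and up to that time it depends continuously on $x_0$. By Fatou's lemma, $u$ is lower semicontinuous outside $X$.

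Suppose that $S_0=\{x\notin X\mid u(x)=0\}$ is nonempty. The set $S=S_0\cup X$ is closed and misses $U$. Since $u(x)=\mathsf E_xu(x_1)$ on $S_0$,
$$(\forall x\in S)(\forall t\geqslant0)\quad t\|\nabla f(x)\|^2\leqslant\rho\delta\ \Rightarrow\ x-t\nabla f(x)\in S.$$
Lemma 9 applies with $\Phi=f$. Indeed, (B) holds on $X$, and (A) holds on $S_0$ with $\psi=\mathrm{Id}-t\nabla f$ for small $t>0$.

So $S$ contains an affine subspace $F$ of dimension $m$, and $\mathcal H^{m+1}(S)=0$. Since $S$ contains a segment, $m\geqslant1$. By (i), $\nabla f(\bar x)$ is not tangent to $F$ at some $\bar x\in F$. The map $(x,t)\mapsto x-t\nabla f(x)$ on $F\times\mathbb R$ is then an immersion at $(\bar x,0)$, which forces $\mathcal H^{m+1}(S)>0$. This contradiction shows that $u$ is bounded away from 0 on every compact set disjoint from $X$.

Let $\mathcal E$ be the event that $U$ is never entered. By Lévy's zero–one law [5], $u(x_n)\to0$ almost surely on $\mathcal E$. Hence, on $\mathcal E$, every compact set disjoint from $X$ is visited only finitely often.

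On the other hand, for $x\notin B_R$,
$$\mathsf E_x\|x_1\|^2\leqslant\|x\|^2-\mu f^2(x)/\|\nabla f(x)\|^2.$$
By the supermartingale convergence theorem, a sequence that eventually stays outside $B_R$ is almost surely bounded and satisfies $f(x_n)/\|\nabla f(x_n)\|\to0$. These two properties are incompatible, so $B_R$ is visited infinitely often. Almost surely on $\mathcal E$, the sequence therefore clusters at some point of $X$.

Fix $\bar x\in X$. Choose $r>0$ so small that the shell $A=\{x\mid r\leqslant\|x-\bar x\|\leqslant2r\}$ misses $X$, and that $\rho f(x)/\|\nabla f(x)\|\geqslant4r$ for $0<\|x-\bar x\|\leqslant2r$. Consider the segment of possible updates from a point outside $U\cup X$. If it meets $\bar x+B_r$, then it crosses $A$. It thus has length at least $r$ in $A$ and at most $2r$ in $\bar x+B_r$.

The conditional probability of landing in $A$ is therefore at least half that of landing in $\bar x+B_r$. By the conditional Borel–Cantelli lemma [5], clustering at $\bar x$ on $\mathcal E$ entails infinitely many visits to the compact set $A$. Hence $\mathsf P(\mathcal E)=0$.

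Finally, suppose that $f$ is convex near each point of $Z$. By compactness, for all small $r>0$, it is convex on every ball $z+B_r$ with $z\in Z$. The process $\|x_n-z\|^2$, stopped on leaving this ball, is a supermartingale. From $z+B_\eta$, the probability of ever leaving $z+B_r$ is thus at most $\eta^2/r^2$. By (ii), $\eta$ can be taken arbitrarily small. So, almost surely and for every $r>0$, some tail of the sequence lies in a ball of radius $r$. The sequence converges, and its limit is in $Z$. ∎

*Proof of Corollary 8.* The growth condition follows from Euler's identity for the leading form. A critical point $\bar x$ involves $N$ parameters and $N$ conditions, and the derivatives of orders two and three at $\bar x$ remain arbitrary. By the counting principle of Section III-D, we may assume that, at every critical point, the Hessian has distinct nonzero eigenvalues and its eigenvectors satisfy
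$$\mathrm D^3h(\bar x)(e_i,e_i,e_j)\neq0\quad\text{for }i\neq j.\tag{22}$$
In particular, $h$ is convex near its global minimizers.

Let $F$ be an affine subspace of positive dimension to which $\nabla h$ is tangent. A minimizer $\bar x$ of $h$ over $F$ is a critical point. The subspace $F-\bar x$ is invariant under $\nabla^2h(\bar x)$, so it is spanned by eigenvectors. Let $e_i$ be one of them. Differentiating the relation $\nabla h(\bar x+te_i)\in F-\bar x$ twice at $t=0$ and using (22), we see that $F-\bar x$ contains every $e_j$. Thus $F=\mathbb R^N$, and Theorem 7 applies. ∎

## IV. Conclusion

For nondegenerate problems with compact sets, stochastic extrapolated projections with blocks of size at least $\min\{p,N+1\}$ approach a solution from every initial point unless an affine trap is present. On generic consistent polynomial problems of the type in Theorem 6, they converge linearly and almost surely. The threshold $N+1$ is the Carathéodory–Helly number of $\mathbb R^N$ [4], and it is sharp for relaxations bounded by a constant less than 2. We have not determined whether super relaxations can lower it. The nondegeneracy assumption also generally excludes finite sets and problems with continuous symmetries.
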